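# Attaining the Optimal Sample Complexity for Learning Convex Sets in Gaussian Space with Multiscale Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that $2^{O(\sqrt n)}$ examples suffice for learning an arbitrary convex subset of $\mathbb R^n$ to any constant accuracy under the standard Gaussian distribution. The bound matches the $2^{\Omega(\sqrt n)}$ lower bound of Klivans, O'Donnell and Servedio (2008) and removes the factor $\log n$ from the exponent of their upper bound. It is attained by a learner which outputs a convex set and tolerates arbitrary label noise. The result follows from a metric entropy bound for functions whose Hessian has a bounded Schatten norm. To prove that bound, we reduce the dimension of a function's random restrictions at every dyadic scale and show that logarithms of description lengths are subadditive across scales. The guarantee concerns samples, not running time.

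## 1. Introduction

Convexity is among the simplest nonparametric assumptions that can be placed on a decision region. It accommodates halfspaces, ellipsoids and polytopes with any number of facets. As convex sets have infinite VC dimension already in the plane, learning them requires an assumption on the inputs, and the standard Gaussian distribution is the usual benchmark. Convex sets in Gaussian space have accordingly been studied in learning (Klivans et al., 2008; Pesenti et al., 2026), property testing (Chen et al., 2017) and truncated statistics (Kontonis et al., 2019).

To describe the question, suppose that we observe independent standard Gaussian points in $\mathbb R^n$, labeled by membership in an unknown convex set. We wish to predict the label of a new point with error at most a small constant $\varepsilon$. Klivans et al. (2008) proved that the number of examples required lies between
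$$2^{\Omega(\sqrt n)}\qquad\text{and}\qquad 2^{O(\sqrt n\log n)}.$$
To our knowledge, neither exponent has been improved since. We show that the lower bound gives the correct order.

### 1.1. The low-degree approach and its limitations

The known upper bound is obtained in two steps. Step (i) uses the $O(n^{1/4})$ bound of Ball (1993) on Gaussian surface area to approximate the indicator of a convex set by a polynomial of degree $O(\sqrt n/\varepsilon^2)$. Step (ii) estimates the coefficients of this polynomial. Later work has made the learner proper (Chen et al., 2017) and lowered the cost under arbitrary label noise to $n^{\tilde O(\sqrt n/\varepsilon^2)}$ (Pesenti et al., 2026). These bounds all retain the logarithm, because there are $2^{\Theta(\sqrt n\log n)}$ coefficients of degree $\sqrt n$. The surface area bound in Step (i) is itself tight (Nazarov, 2003).

Approximation by polytopes (De et al., 2024) offers another route. However, the optimal sparsification theorem of Nadimpalli (2026) yields $2^{O(n)}$ facets for a general convex set (Gorodzha et al., 2026), which is far too many for our purpose.

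### 1.2. The proposed approach and main contributions

We ask directly how many bits are needed to describe a convex set up to error $\varepsilon$. Write the Gaussian input as a normalized sum of about $\sqrt n$ independent copies, and freeze all but $r$ of them. A suitably smoothed convex set then becomes a function whose Hessian has norm of order $r$, and such a function essentially depends on $2^{O(r)}$ directions. Halving $r$ repeatedly leads to functions of a constant number of variables. The task is to reassemble their descriptions without paying for the number of halvings. The contributions are as follows.

**1) The optimal sample complexity.** For every small fixed $\varepsilon$, learning convex sets takes $2^{\Theta(\sqrt n)}$ examples, with or without label noise (Theorems 2.1 and 2.2).

**2) An entropy bound linear in the dimension.** Bounded functions whose Hessian has Schatten $4/3$-norm at most $k$ in mean square have metric entropy $n\,2^{O(k)}$ at constant accuracy (Theorem 3.1). Averaging over dilations places convex sets near this class with $k=O(\sqrt n)$.

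**3) Two tools for working across scales.** The first is a dimension reduction inequality whose errors telescope under repeated use (Theorem 4.1). The second is a subadditivity inequality for description lengths (Proposition 5.3).

Section 2 states the learning result. Sections 3–5 develop the entropy bound, and Section 6 gives an application. Proofs are in the appendices.

## 2. The learning problem and the proposed learner

We write $\gamma$ for the standard Gaussian measure on the Euclidean space at hand. For a matrix $M$, $|M|_p$ is the $\ell_p$ norm of its singular values. For vectors, matrices and tensors, $|\cdot|$ is the Euclidean norm of the entries, and $\|f\|=(E|f|^2)^{1/2}$. Arguments of functions have law $\gamma$ unless stated otherwise. A function is *smooth* if its derivatives of all orders exist and grow at most polynomially. The letters $C,c$ denote positive absolute constants which may change from line to line.

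### 2.1. A description of the problem

A learner observes independent copies of $(X,Y)$, where $X\sim\gamma$ in $\mathbb R^n$ and $Y\in\{0,1\}$. Let $\operatorname{err}(S)=P(1_S(X)\ne Y)$. The learner must output, with probability at least $2/3$, a set $\hat K$ satisfying
$$\operatorname{err}(\hat K)\le\inf_{K\text{ convex}}\operatorname{err}(K)+\varepsilon.\tag{1}$$
In the *noiseless* problem, $Y=1_K(X)$ for some convex $K$. In the *agnostic* problem, the law of $Y$ given $X$ is arbitrary.

An *$\varepsilon$-cover* is a family of convex sets which contains, for every convex $K$, a set $K'$ with $\gamma(K\triangle K')\le\varepsilon$. Let $\mathsf H_n(\varepsilon)$ be the logarithm of the smallest size of an $\varepsilon$-cover.

**Theorem 2.1 (Metric entropy of convex sets).** *For $n\ge1$ and $0<\varepsilon\le1/2$,*
$$\mathsf H_n(\varepsilon)\le\exp\big(C\sqrt n\,\varepsilon^{-2}\log(1/\varepsilon)\big).$$

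### 2.2. The learner and its optimality

We use the classical procedure for learning under a known distribution (Benedek and Itai, 1991).

> **Algorithm 1: Empirical risk minimization over a cover**
>
> **Input:** Accuracy $\varepsilon$ and $m$ labeled examples.
>
> **1.** Fix a smallest $(\varepsilon/2)$-cover, without looking at the examples.
>
> **2.** Return a member of the cover which misclassifies the fewest examples.

**Theorem 2.2 (Optimal sample complexity).** *Let $0<\varepsilon,\delta\le1/2$. In the agnostic problem, Algorithm 1 returns a convex set satisfying (1) with probability at least $1-\delta$ whenever*
$$m\ge\exp\big(C\sqrt n\,\varepsilon^{-2}\log(1/\varepsilon)\big)+C\varepsilon^{-2}\log(1/\delta).$$
*Consequently, there is $\varepsilon_0>0$ such that, for every fixed $\varepsilon\le\varepsilon_0$, the noiseless and agnostic problems both have sample complexity $2^{\Theta(\sqrt n)}$.*

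The lower bound in the last assertion is that of Klivans et al. (2008). We do not claim that the dependence on $\varepsilon$ is optimal, or that Algorithm 1 is computationally efficient.

## 3. A smoothness class approximating all convex sets

### 3.1. Preliminaries: Hermite expansions

Let $P_tf(x)=Ef(e^{-t}x+\sqrt{1-e^{-2t}}Z)$, $Z\sim\gamma$, be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L=\Delta-x\cdot\nabla$. If $f_\ell$ is the Hermite component of degree $\ell$ of a scalar or vector valued $f$, then
$$P_tf_\ell=e^{-t\ell}f_\ell,\qquad\mathcal Lf_\ell=-\ell f_\ell,\qquad\|\nabla^jf\|^2=\sum_\ell\ell(\ell-1)\cdots(\ell-j+1)\|f_\ell\|^2.\tag{2}$$
For a subspace $U$, let $f^U$ be the conditional expectation of $f$ given the projection of its argument on $U$. For vector valued $W$, let $\Sigma_W=E[WW^\top]$.

### 3.2. The class and its entropy

For smooth $f:\mathbb R^n\to\mathbb R$, define
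$$[f]=\big(E|\nabla^2f|_{4/3}^2\big)^{1/2},\qquad\mathcal F_{n,k}=\{f\text{ smooth}:\ |f|\le1,\ [f]\le k\}.$$
We have $[f]\ge\|\nabla^2f\|$. The two quantities differ substantially when the Hessian has many eigenvalues of comparable size, as it does for a generic polynomial.

**Proposition 3.1 (Smoothing by dilation).** *For every convex $K\subseteq\mathbb R^n$ and $0<\delta\le1/2$, there is $f\in\mathcal F_{n,k}$ with $k=C\sqrt n\,\delta^{-3/2}$ and $\|f-1_K\|^2\le C\delta$.*

The proof uses the link between dilations and second derivatives which also underlies the convex influences of De et al. (2022).

**Theorem 3.1 (Entropy of the smoothness class).** *For $k\ge1$ and $0<\varepsilon\le1/2$, the class $\mathcal F_{n,k}$ is covered by $N$ balls of $\|\cdot\|$-radius $\varepsilon$, where*
$$\log N\le n\exp\big(Ck\,\varepsilon^{-1}\log(1/\varepsilon)\big).$$

## 4. Dimension reduction with a telescoping error

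We first bound the part of a function which is linear in a group of variables and is spread over many of them.

**Proposition 4.1.** *There is an absolute constant $N_0\ge2$ with the following property. Let $g(x,\xi)$ be smooth on $\mathbb R^n\times\mathbb R^d$ and let $W(x)=E_\xi[\xi\,g(x,\xi)]$. For $N\ge N_0$,*
$$\|W\|^2\le\frac{C[g]^2}{\log^2N}+N|\Sigma_W|_\infty.$$

Let $U_N(f)$ be the span of the eigenvectors of $\Sigma_{\nabla f}$ whose eigenvalues exceed $[f]^2/N^2$. The matrix $\Sigma_{\nabla f}$ is the sum of $\operatorname{Cov}(\nabla f)$ and a matrix of rank at most one. The covariance has trace at most $[f]^2$ by the Poincaré inequality. Hence $\dim U_N(f)\le N^2+1$.

**Theorem 4.1 (Dimension reduction).** *For smooth $f$, $N\ge N_0$ and any subspace $U\supseteq U_N(f)$,*
$$\|f-f^U\|^2\le\frac{C}{\log^2N}\big([f]^2-[f^U]^2\big)+\frac{[f]^2}N.$$

Theorem 4.1 is related to the junta theorems of Friedgut (1998) and Dinur et al. (2007) on the cube, and to the junta theorem for norms in Nadimpalli (2026). Gradients were used to locate relevant subspaces by De et al. (2019), and junta theorems were used to bound metric entropy by Eskenazis et al. (2022). The feature needed here is that the error is charged to the *decrease* of $[f]^2$. A long sequence of reductions then costs no more, up to a constant, than a single one.

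## 5. Description lengths across scales

Fix $k\ge1$ and $0<\varepsilon\le1/2$, and let $L=2^{h_*}\in[k/\varepsilon,2k/\varepsilon)$. Let $F$ be a random function taking finitely many values in $P_{1/L}\mathcal F_{n,k}$. Then $|F|\le1$ and $[F]\le k$. Let $X_1,\ldots,X_L\sim\gamma$ be independent of each other and of $F$.

The dyadic intervals of $\{1,\ldots,L\}$, called *blocks*, form a binary tree. A block $B$ of height $h$ has $2^h$ elements, and its children are denoted by $B',B''$. Put
$$Z_B=|B|^{-1/2}\sum_{b\in B}X_b,\qquad\Phi=F(Z_{\rm root}),\qquad\mathcal O_B=\sigma(F,\,X_b:b\notin B).$$

### 5.1. Reducing the dimension along the tree

A *rate* is an integer $\alpha\ge\alpha_0:=\lceil\log_2N_0\rceil$. Set $d(\alpha,r)=\min\{n,8^{\alpha r}\}$. For each block and rate we define a $\sigma$-algebra $\mathcal E_B^\alpha\subseteq\mathcal O_B$. We also define functions $\tilde f_B^\alpha,f_B^\alpha$, a subspace $U_B^\alpha$ and a matrix $Q_B^\alpha$, all measurable with respect to $\mathcal E_B^\alpha$. The construction proceeds from the root downwards and, within a block, by increasing rate.

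**(a)** At the root, $\mathcal E_B^\alpha=\sigma(F)$ and $\tilde f_B^\alpha=F$. For a child $B'$ of $B$ with sibling $B''$,
$$\mathcal E_{B'}^\alpha=\mathcal E_B^\alpha\vee\sigma(Q_B^\alpha X_b:b\in B''),\qquad\tilde f_{B'}^\alpha(z)=f_B^\alpha\big((z+Z_{B''})/\sqrt2\big).$$

**(b)** The subspace $U_B^\alpha$ has dimension $d(\alpha,|B|)$ and contains $U_N(\tilde f_B^\alpha)$ for $N=2^{\alpha|B|}$. It contains $U_B^{\alpha-1}$ if $\alpha>\alpha_0$. If $B$ is not the root, it lies in the parent's subspace of rate $\alpha$.

**(c)** We set $f_B^\alpha=(\tilde f_B^\alpha)^{U_B^\alpha}$. The rows of $Q_B^\alpha$ form an orthonormal basis of $U_B^\alpha$, which begins with the rows of $Q_B^{\alpha-1}$ if $\alpha>\alpha_0$.

The choice in (b) is possible because both prescribed subspaces lie in the parent's subspace and $4^{\alpha r}+1+8^{(\alpha-1)r}\le8^{\alpha r}$. The Gram–Schmidt procedure makes the choices measurable.

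Let $\mathcal G_B^\alpha=\mathcal E_B^\alpha\vee\sigma(Q_B^\alpha X_b:b\in B)$. By induction, $\mathcal E_B^\alpha$ and $\mathcal G_B^\alpha$ increase with $\alpha$, and
$$\mathcal G_{B'}^\alpha\subseteq\mathcal G_B^\alpha,\qquad E[\Phi\mid\mathcal G_B^\alpha]=f_B^\alpha(Z_B).\tag{3}$$

**Proposition 5.1.** *For every block and rate, $\|\Phi-f_B^\alpha(Z_B)\|^2\le C\varepsilon^2/\alpha^2$.*

### 5.2. Subadditivity of description lengths

**Definition 5.1.** Let $R$ be an integer with $\alpha:=\lfloor R/(9|B|)\rfloor\ge\alpha_0$. An *$R$-code on $B$* is a random variable $\phi_I(Q_B^\alpha Z_B)$. Here the $\phi_i$ are deterministic functions with values in $[-1,1]$, and the index $I$ is $\mathcal E_B^\alpha$-measurable and takes at most $\exp(2^R)$ values. Let $D_B(R)$ be the infimum of $\|\Phi-g\|^2$ over $R$-codes $g$ on $B$.

Thus $R$ is the logarithm of a description length. For a sufficiently large absolute constant $C_0$, set
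$$\theta_h=(h+1)^{-2},\qquad a_0=\lceil C_0\log(1/\varepsilon)\rceil,\qquad a_h=\Big\lceil\frac{2a_{h-1}}{1-\theta_h}\Big\rceil+1\quad(h\ge1).$$
Since $\prod_{h\ge1}(1-\theta_h)=1/2$, we have $2^ha_0\le a_h\le2^{h+1}(a_0+2)$. For $B$ of height $h$, define
$$\Lambda_B=\sum_{R\ge a_h}D_B(R).$$

**Proposition 5.2 (Leaves).** *If $|B|=1$, then $\Lambda_B\le C\varepsilon^2a_0$.*

**Proposition 5.3 (Subadditivity).** *If $B$ has height $h\ge1$, then*
$$(1-\theta_h)\Lambda_B\le\Lambda_{B'}+\Lambda_{B''}+\varepsilon^2.$$

Combining two codes at a single value of $R$ could double the squared error at every height. Summing over $R$ avoids this loss: the sum $\Lambda_B$ roughly doubles, but so does the range of $R$ over which it is eventually averaged.

## 6. Application to learning from positive examples

Suppose that only draws from $\gamma(\cdot\mid K)$ are observed. For constant accuracy and constant $\gamma(K)$, the Hermite method of Kontonis et al. (2019), which also allows unknown Gaussian parameters, uses $n^{O(\sqrt n)}$ draws. For the standard Gaussian, Theorem 2.1 gives the following.

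**Corollary 6.1.** *Fix $a,\varepsilon\in(0,1/2]$, and let $K$ be convex with $\gamma(K)\ge a$. From $2^{O(\sqrt n)}$ draws of $\gamma(\cdot\mid K)$, one can output a convex $\hat K$ satisfying $\gamma(K\triangle\hat K)\le\varepsilon$ with probability at least $2/3$.*

---

Appendix A proves the results of Sections 2–6 using Proposition 4.1. Appendix B proves that proposition and uses only Lemma A.1 from Appendix A.

## Appendix A. Proofs of the main results

### A.1. Proof of Proposition 3.1

Let $t=\delta^2/\sqrt n$ and $\sigma=\delta/\sqrt n$. Define
$$g_s=P_t1_{e^sK},\qquad f=\frac1\sigma\int_0^\sigma g_s\,ds.$$
The function $f$ is smooth and takes values in $[0,1]$.

**Step 1: Approximation.** Every convex set $S$ satisfies $\langle1_S,1_S-P_t1_S\rangle\le C\sqrt t\,n^{1/4}=C\delta$ (Ball, 1993; Klivans et al., 2008, Corollary 14). Both $(1-e^{-y})^2$ and $y^2e^{-2y}$ are at most $1-e^{-y}$ for $y\ge0$. Therefore (2) gives
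$$\|g_s-1_{e^sK}\|\le C\sqrt\delta,\qquad\|\nabla^2g_s\|\le\|\mathcal Lg_s\|\le C\sqrt\delta/t.\tag{4}$$
Each ray from the origin meets $K$ in an interval. The density of $\log|X|$ is at most $2(n/2e)^{n/2}/\Gamma(n/2)\le\sqrt n$. Conditioning on $X/|X|$ thus gives $\gamma(K\triangle e^sK)\le2\sqrt n\,s\le2\delta$. Hence $\|f-1_K\|\le C\sqrt\delta$.

**Step 2: The Hessian.** We may assume $\gamma(K)>0$, as otherwise $f=0$. By Prékopa's theorem, $g_s$ is positive and log-concave. The matrix
$$\nabla^2g_s=g_s\nabla^2\log g_s+\nabla g_s\nabla g_s^\top/g_s$$
therefore has at most one positive eigenvalue. It follows that $|\nabla^2g_s|_1\le-\Delta g_s+2|\nabla^2g_s|$, and averaging over $s$ yields
$$[f]\le\|\Delta f\|+2\sup_s\|\nabla^2g_s\|.$$
Write $g_s(x)=H(e^{-s-t}x,\,e^{-2s}(1-e^{-2t}))$, where $H(y,v)=E1_K(y+\sqrt vZ)$. Since $\partial_vH=\frac12\Delta H$, the chain rule gives $\partial_sg_s=\mathcal Lg_s-e^{2t}\Delta g_s$. Integrating in $s$,
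$$e^{2t}\Delta f=\mathcal Lf-(g_\sigma-g_0)/\sigma.$$
By (4), $[f]\le C\sqrt\delta/t+1/\sigma\le C\sqrt n\,\delta^{-3/2}$. $\square$

### A.2. Proof of Theorem 4.1

Ball et al. (1994) proved that, for $1<p\le2$,
$$|M+M'|_p^2+|M-M'|_p^2\ge2|M|_p^2+2(p-1)|M'|_p^2.\tag{5}$$
Rectangular matrices are covered by padding with zeros. We need the following consequence (compare Ricard and Xu, 2016).

**Lemma A.1.** *For a square integrable random matrix $T$ and $1<p\le2$,*
$$E|T|_p^2\ge|ET|_p^2+(p-1)E|T-ET|_p^2.$$
*For smooth $f$ and any subspace $U$, $[f]^2\ge[f^U]^2+\frac13[f-f^U]^2$.*

*Proof.* Let $\mathcal P$ be a linear projection which contracts the norm $(E|\cdot|_p^2)^{1/2}$. Put
$$\varphi(s)=E|\mathcal PT+s(T-\mathcal PT)|_p^2,\qquad\beta=(p-1)E|T-\mathcal PT|_p^2.$$
Contractivity gives $\varphi(s)\ge\varphi(0)$, and (5) shows that $\varphi(s)-\beta s^2$ is convex. Comparing its values at $0,s,1$ gives $\varphi(1)-\varphi(0)\ge(1-s)\beta$ for $0<s<1$. Let $s\downarrow0$.

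The first claim is the case $\mathcal PT=ET$. For the second, take $p=4/3$, $T=\nabla^2f$ and $\mathcal PT=\Pi T^U\Pi$, where $\Pi$ projects on $U$. Then $\mathcal PT=\nabla^2(f^U)$. $\square$

**Proof of Theorem 4.1.** Fix an integer $q\ge1$. Let $x$ be standard Gaussian in $U$ and $\xi_1,\ldots,\xi_q$ be standard Gaussian in $U^\perp$, all independent. Put $y=x+q^{-1/2}\sum_j\xi_j$ and
$$g_j=E[f(y)\mid x,\xi_1,\ldots,\xi_j],\qquad d_j=g_j-g_{j-1}.$$
The linear map defining $y$ has orthonormal rows, so $[g_q]=[f]$. Also $g_0=f^U$. Lemma A.1 gives
$$\sum_j[d_j]^2\le3\big([f]^2-[f^U]^2\big).$$

As a function of $\xi_j$, the increment $d_j$ has mean zero and linear part $\langle W_j,\xi_j\rangle$, where
$$W_j=q^{-1/2}E[\Pi^\perp\nabla f(y)\mid x,\xi_1,\ldots,\xi_{j-1}]$$
and $\Pi^\perp$ projects on $U^\perp$. As $U\supseteq U_N(f)$, Jensen's inequality gives $|\Sigma_{W_j}|_\infty\le[f]^2/(qN^2)$. By (2), the rest of $d_j$ has squared norm at most $\|\nabla^2_{\xi_j}d_j\|^2\le[f]^2/q^2$. Applying Proposition 4.1 to each $d_j$,
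$$\|f-f^U\|^2=\sum_{j=1}^q\|d_j\|^2\le\sum_{j=1}^q\left(\frac{C[d_j]^2}{\log^2N}+\frac{[f]^2}{qN}+\frac{[f]^2}{q^2}\right).$$
Letting $q\to\infty$ completes the proof. $\square$

### A.3. Proofs of Propositions 5.1 and 5.2

**Proof of Proposition 5.1.** Fix $\alpha$ and suppress it from the notation. Let $\tilde e_B$ and $e_B$ be the expectations of $[\tilde f_B]^2/|B|^2$ and $[f_B]^2/|B|^2$. Then $e_B\le\tilde e_B$ and $\tilde e_{\rm root}\le k^2/L^2\le\varepsilon^2$. The restriction in (a) multiplies the Hessian by $1/2$, and its argument is standard Gaussian given $\mathcal E_B$. Hence $\tilde e_{B'}=e_B$.

For $|B|=r$, Theorem 4.1 with $N=2^{\alpha r}$ gives
$$\|\tilde f_B(Z_B)-f_B(Z_B)\|^2\le C\alpha^{-2}(\tilde e_B-e_B)+r^22^{-\alpha r}\varepsilon^2.$$
Since $\tilde f_{B'}(Z_{B'})=f_B(Z_B)$, (3) shows that these differences are orthogonal along a path from the root. On summing along the path, the first terms telescope to at most $C\varepsilon^2/\alpha^2$. The second terms total at most $C2^{-\alpha}\varepsilon^2$. $\square$

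We next record how $C_0$ is chosen. Given any absolute constant $C_1$, a large enough $C_0$ ensures
$$\theta_hR\ge C_1\log(R/\varepsilon)\qquad\text{for all }h\ge0,\ R\ge a_h.\tag{6}$$
Indeed, $y=R/a_0\ge2^h$ gives $\theta_hR\ge a_0y/(1+\log_2y)^2\ge ca_0(1+\log y)$. Moreover, $\log(a_0/\varepsilon)/a_0\to0$ as $C_0\to\infty$, uniformly in $\varepsilon\le1/2$. We take $C_1$ large enough for the finitely many uses of (6) below.

**Proof of Proposition 5.2.** For $R\ge a_0$, let $\ell=\lceil2\log_2(R/\varepsilon)\rceil$ and $\alpha=\lfloor R/(9\ell)\rfloor$. By (6), $\alpha\ge\alpha_0$.

Given $\mathcal O_B$, view $\Phi$ as a function of $Z_B$. By (2) and $F\in P_{1/L}\mathcal F_{n,k}$, the expected squared norm of its components of degree at least $\ell$ is at most
$$\frac{E\|\nabla^\ell F\|^2}{L^\ell\,\ell!}\le\sup_{s\ge0}\frac{s^\ell e^{-2s}}{\ell!}\le2^{-\ell}\le\frac{\varepsilon^2}{R^2}.$$
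The function $f_B^\alpha$ is obtained from this function by projecting on $U_B^\alpha$ and averaging given $\mathcal E_B^\alpha$. Both operations preserve Hermite degrees and contract the norm, so $f_B^\alpha$ satisfies the same bound.

Polynomials of degree less than $\ell$ in $d(\alpha,1)$ variables form a space of dimension at most $(8^\alpha+1)^\ell\le2^{R/2}$. Its unit ball has an $(\varepsilon/R)$-net of logarithmic size at most $2^{R/2}\log(3R/\varepsilon)\le2^R$. Choose the net point nearest to $f_B^\alpha$ in the coordinates $Q_B^\alpha$, and truncate its values to $[-1,1]$. As $\alpha\le\lfloor R/9\rfloor$, this is an $R$-code. Proposition 5.1 now gives
$$D_B(R)\le C\varepsilon^2R^{-2}\log^2(R/\varepsilon).$$
The sum over $R\ge a_0$ is at most $C\varepsilon^2\log^2(a_0/\varepsilon)/a_0\le C\varepsilon^2a_0$. $\square$

### A.4. Proof of Proposition 5.3

We first make codes stable under changes of coordinates. For a matrix $M$ with $|M|_\infty\le1$, define
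$$\Gamma_M\phi(w)=E\,\phi\big(Mw+(\mathrm{Id}-MM^\top)^{1/2}Z\big),\qquad Z\sim\gamma.$$
On Hermite coefficient tensors of degree $\ell$, the operator $\Gamma_M$ acts as $(M^\top)^{\otimes\ell}$. If $|\phi|\le1$ and $|M|_\infty,|M'|_\infty\le\rho<1$, it follows that
$$\|\Gamma_M\phi-\Gamma_{M'}\phi\|\le\sup_\ell\ell\rho^{\ell-1}|M-M'|_\infty\le\frac{|M-M'|_\infty}{1-\rho}.\tag{7}$$

Let $\rho_a=1-2^{-4a}$. The *smoothed* version of an $a$-code $\phi_I(QZ_B)$ is $(\Gamma_{\rho_aQ}\phi_I)(Z_B)$, which is again a function of $I$ and $QZ_B$. It results from applying the contraction $P_t$, with $e^{-t}=\rho_a$, in the variable $Z_B$ given $\mathcal O_B$.

Since $\|\nabla F\|^2\le L$, (2) shows that this operator moves $\Phi$ by at most $((1-\rho_a)|B|)^{1/2}$ in norm. All variables involved lie in $[-1,1]$ and $|B|\le a/9$, so the squared error grows by at most $2^{-a}$. Thus some smoothed $a$-code $g$ satisfies
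$$\|\Phi-g\|^2\le D_B(a)+2^{1-a}.\tag{8}$$

Now fix $B$ of height $h\ge1$ and size $r$. For $R\ge a_h$, let $\alpha=\lfloor R/(9r)\rfloor$, let $\omega$ be a random element generating $\mathcal E_B^\alpha$, and put
$$u=(Q_B^\alpha X_b)_{b\in B'},\qquad v=(Q_B^\alpha X_b)_{b\in B''}.$$
Then $\omega,u,v$ are independent and generate $\mathcal G_B^\alpha$.

**Lemma A.2.** *Let $g$ be a smoothed $a$-code on $B'$ with $a\le R$, and let $2^{-R}\le\eta\le1$. There are at most $\exp(CR\eta^{-2}2^a)$ deterministic functions $\psi_i$ with values in $[-1,1]$, and an index $i(\omega,v)$, such that*
$$\big\|E[g\mid\omega,u,v]-\psi_{i(\omega,v)}(u)\big\|\le2\eta.$$

*Proof.* Let $\alpha'=\lfloor2a/(9r)\rfloor$ be the rate of $g$, and let $w=Q_B^\alpha Z_{B'}$. Gaussian conditioning gives
$$E[g\mid\mathcal O_{B'},u]=\Gamma_M\phi_I(w),\qquad M=\rho_aQ_{B'}^{\alpha'}(Q_B^\alpha)^\top.$$
Only the first $d(\alpha',r)$ columns of $M$ can be nonzero. For $\alpha'\le\alpha$ this follows from $U_{B'}^{\alpha'}\subseteq U_B^{\alpha'}$, and for $\alpha'>\alpha$ there are no further columns. So $M$ lies in a fixed space of dimension at most $8^{\alpha'r/2}8^{\alpha'r}\le2^a$.

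Take an $\eta2^{-4a}$-net of the operator norm ball of radius $\rho_a$ in that space. By (7), $\Gamma_M\phi_I$ is always within $\eta$ of a fixed family $\mathcal D$ of $[-1,1]$-valued functions, with $\log|\mathcal D|\le CR2^a$.

The pair $(\omega,v)$ is $\mathcal O_{B'}$-measurable, and $u$ is independent of $\mathcal O_{B'}$. For fixed $(\omega,v)$, the variable $E[g\mid\omega,u,v]$ is therefore a mixture of the functions $\Gamma_M\phi_I(w)$. It lies within $\eta$ of the convex hull of $\mathcal D$. By Maurey's sampling argument (Pisier, 1981), each point of that hull is within $\eta$ of an average of $\lceil\eta^{-2}\rceil$ members of $\mathcal D$. Let the $\psi_i$ be these averages, and let $i(\omega,v)$ select the nearest one. $\square$

The next lemma is a form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). We write $\#I$ for the number of values taken by $I$.

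**Lemma A.3.** *Let $\omega,u,v$ be independent, and let $I$ be a finitely valued function of $\omega$. Consider finitely many pairs of $[-1,1]$-valued variables*
$$p_\pi=\psi^\pi_{i_\pi(\omega,v)}(u),\qquad q_\pi=\chi^\pi_{j_\pi(\omega,u)}(v),$$
*with $\log\#i_\pi\le m_\pi$ and $\log\#j_\pi\le m'_\pi$. For $\eta>0$, there is a function $I'$ of $\omega$ which determines $I$ and satisfies*
$$\log\#I'\le\log\#I+\eta^{-2}\sum_\pi m_\pi m'_\pi,\qquad E|\operatorname{Cov}(p_\pi,q_\pi\mid I',u,v)|\le2\eta\quad\text{for all }\pi.$$

*Proof.* Start with $I'=I$, and let $H$ denote Shannon entropy. As $v$ is independent of $(\omega,u)$, the mutual information of $i_\pi$ and $j_\pi$ given $(I',u,v)$ is the average, over values $v_0$ of $v$, of
$$H(j_\pi\mid I',u)-H(j_\pi\mid I',i_\pi(\omega,v_0),u).$$
If this information exceeds $\eta^2$ for some $\pi$, choose $v_0$ at which the difference exceeds $\eta^2$ and append $i_\pi(\omega,v_0)$ to $I'$. This adds at most $m_\pi$ to $\log\#I'$.

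Each $H(j_\pi\mid I',u)$ lies in $[0,m'_\pi]$ and never increases. Hence $\pi$ is selected at most $m'_\pi/\eta^2$ times. When the procedure stops, all the conditional informations are at most $\eta^2$. Pinsker's inequality then bounds the expected absolute covariances by $\sqrt2\,\eta$. $\square$

**Proof of Proposition 5.3.** We may assume that $\Lambda_{B'}$ and $\Lambda_{B''}$ are finite. Write $\theta=\theta_h$ and $\eta_R=2^{-\theta R/12}$. For $a,b\ge a_{h-1}$, fix smoothed codes $g'_a$ on $B'$ and $g''_b$ on $B''$ satisfying (8). Call $(a,b)$ *admissible at $R$* if $a+b\le(1-\theta)R$.

**Step 1: Construct codes on $B$.** Let $I_{a_h-1}$ be constant. For $R=a_h,a_h+1,\ldots$, apply Lemma A.2 and its mirror image, with $\eta=\eta_R$, to the codes in all admissible pairs. Then apply Lemma A.3 to the resulting approximations, refining $I_{R-1}$ to $I_R$. There are at most $R^2$ pairs, so by (6),
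$$\log\#I_R-\log\#I_{R-1}\le CR^4\eta_R^{-6}2^{(1-\theta)R}=CR^42^{R-\theta R/2}\le2^{R-1}.$$
Thus $\log\#I_R\le2^R$.

Let $E_R$ be conditional expectation given $(I_R,u,v)$, with $u,v$ taken at the rate of $R$. These $\sigma$-algebras increase with $R$. By (3) and the independence of $\omega$ and $(u,v)$, the variable $E_R\Phi$ is an $R$-code on $B$.

**Step 2: Near orthogonality.** For $(a,b)$ admissible at $R$, we claim that
$$|\langle g'_a-E_Rg'_a,\ g''_b-E_Rg''_b\rangle|\le6\eta_R.\tag{9}$$
One of $a,b$ is at most $R/2$. The corresponding code has rate at most $\alpha$, so it is $\mathcal G_B^\alpha$-measurable by (3). The inner product is therefore unchanged if both codes are replaced by their conditional expectations given $\mathcal G_B^\alpha$. Replacing these by the approximations of Lemma A.2 changes it by at most $4\eta_R$. What remains is at most $2\eta_R$ in absolute value, by Lemma A.3.

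**Step 3: Sum over all splits of $R$.** Any vectors $z,p,q$ in a Hilbert space satisfy
$$\|z\|^2\le\|z-p\|^2+\|z-q\|^2+2\langle p,q\rangle,\tag{10}$$
since the two sides differ by $\|z-p-q\|^2$. Apply (10) to the images of $\Phi,g'_a,g''_b$ under $\mathrm{Id}-E_R$, with $a=b=\lfloor R/4\rfloor$ and $R$ large. By (8) and (9), $\|\Phi-E_R\Phi\|\to0$. With $\Delta_R=E_{R+1}-E_R$, we obtain
$$\Lambda_B\le\sum_{R\ge a_h}\|\Phi-E_R\Phi\|^2=\sum_{R\ge a_h}(R+1-a_h)\|\Delta_R\Phi\|^2.\tag{11}$$

A pair admissible at $R$ is also admissible at $R+1$. The difference of the two inner products in (9) is $\langle\Delta_Rg'_a,\Delta_Rg''_b\rangle$, which is thus at most $12\eta_R$. By (10),
$$\|\Delta_R\Phi\|^2\le\|\Delta_R(\Phi-g'_a)\|^2+\|\Delta_R(\Phi-g''_b)\|^2+24\eta_R.$$
Sum this over the pairs with $a+b=\lfloor(1-\theta)R\rfloor$. Their number is at most $R$ and at least
$$(1-\theta)R-2a_{h-1}\ge(1-\theta)(R+1-a_h).$$
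Now sum over $R$. Each value of $a$, and each value of $b$, appears at most once for each $R$. The $\Delta_R$ are mutually orthogonal projections. Hence (11) yields
$$(1-\theta)\Lambda_B\le\sum_a\|\Phi-g'_a\|^2+\sum_b\|\Phi-g''_b\|^2+24\sum_{R\ge a_h}R\eta_R.$$
By (6), $\eta_R\le\varepsilon^2/(100R^3)$ and $2^{3-a_0}\le\varepsilon^2/2$. Together with (8), this proves the proposition. $\square$

### A.5. Proofs of Theorems 3.1, 2.1 and 2.2 and Corollary 6.1

**Proof of Theorem 3.1.** Propositions 5.2 and 5.3 give
$$\Lambda_{\rm root}\le2L(C\varepsilon^2a_0+\varepsilon^2)\le C\varepsilon^2a_{h_*}.$$
Hence $D_{\rm root}(R)\le C\varepsilon^2$ for some $R\in[a_{h_*},2a_{h_*}]$, and $R\le Ck\varepsilon^{-1}\log(1/\varepsilon)$.

Take a smoothed code $\Gamma_{\rho_RQ}\phi_I$ satisfying (8). Here $I$ and $Q$ are functions of $F$, and $Q$ has at most $n2^{R/3}$ entries. Round $\rho_RQ$ to an $\varepsilon2^{-4R}$-net of the operator norm ball of radius $\rho_R$. By (7), we obtain a deterministic family $\mathcal C$ with
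$$\log|\mathcal C|\le Cn2^R,\qquad E\min_{g\in\mathcal C}\|F-g\|^2\le C_2^2\varepsilon^2,$$
where $C_2$ is an absolute constant.

Let $F$ be uniform on any finite subset of $P_{1/L}\mathcal F_{n,k}$ whose members are more than $4C_2\varepsilon$ apart. At least half of them lie within $2C_2\varepsilon$ of $\mathcal C$, and no two lie that close to the same element. So the subset has at most $2|\mathcal C|$ members. A maximal such subset covers $P_{1/L}\mathcal F_{n,k}$ at radius $4C_2\varepsilon$.

Finally, for $f\in\mathcal F_{n,k}$, (2) gives
$$\|f-P_{1/L}f\|\le\|\mathcal Lf\|/L\le\sqrt{1+2k^2}/L\le2\varepsilon.$$
Replacing $\varepsilon$ by a small constant multiple of itself proves the theorem. $\square$

**Proof of Theorem 2.1.** Let $\delta=c\varepsilon$. Apply Theorem 3.1 with radius $\sqrt\delta$ and $k=C\sqrt n\,\delta^{-3/2}$. By Proposition 3.1, the indicator of every convex set lies within $C\sqrt\delta$ of one of the centers. For each center which has such a set, select one. Since $\gamma(K\triangle K')=\|1_K-1_{K'}\|^2$, the selected sets form an $\varepsilon$-cover when $c$ is small. The factor $n$ is absorbed in the exponential. $\square$

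**Proof of Theorem 2.2.** Suppose $m\ge C\varepsilon^{-2}(\mathsf H_n(\varepsilon/2)+\log(2/\delta))$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all empirical errors in the cover are within $\varepsilon/4$ of the true errors. This implies (1), and Theorem 2.1 gives the stated bound.

For the lower bound, Klivans et al. (2008) construct, for large $n$, a family of $N\ge\exp(2^{c\sqrt n})$ convex sets whose pairwise symmetric differences have Gaussian measure at least an absolute constant $c'$. Let $\varepsilon_0=c'/3$, and draw the target uniformly from this family. Given the sample points and the learner's randomness, $m$ labels allow at most $2^m$ outputs. Each output is correct for at most one target. Hence $2^m\ge2N/3$. $\square$

**Proof of Corollary 6.1.** If $\gamma(K')>0$, the total variation distance between $\gamma(\cdot\mid K)$ and $\gamma(\cdot\mid K')$ equals
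$$\frac{\max\{\gamma(K\setminus K'),\gamma(K'\setminus K)\}}{\max\{\gamma(K),\gamma(K')\}}.$$
It therefore lies between $\gamma(K\triangle K')/2$ and $\gamma(K\triangle K')/a$.

Given $N$ candidate distributions and $C\varepsilon^{-2}\log(2N)$ draws, the minimum distance estimator selects, with probability at least $2/3$, a candidate whose distance from the truth is at most $\varepsilon/4$ plus three times the best distance (Devroye and Lugosi, 2001, Chapter 6). Apply it to the sets of positive measure in a smallest $(a\varepsilon/12)$-cover, and use Theorem 2.1. $\square$

## Appendix B. Proofs of technical results

For a positive semidefinite matrix $\Sigma$ with trace $\tau$, let
$$\mathsf S(\Sigma)=\tau\log\tau-\operatorname{tr}(\Sigma\log\Sigma).$$
This is $\tau$ times the von Neumann entropy of $\Sigma/\tau$. For a matrix $T$, let $\Psi(T)=\mathsf S(T^\top T)$, which is homogeneous of degree two. For $W:\mathbb R^n\to\mathbb R^d$, $\nabla W$ is the $n\times d$ matrix $(\partial_iW_a)$.

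Lemma B.1 bounds the entropy of $\Sigma_W$ by the average entropy of the Jacobian. Lemma B.3 bounds the latter using the Hessian.

### B.1. From local to global entropy

**Lemma B.1.** *For smooth $W:\mathbb R^n\to\mathbb R^d$ and every integer $q\ge1$,*
$$\mathsf S(\Sigma_W)\le E\Psi(\nabla W)+2\|\nabla W\|^2+2q\|W\|^2+C\|\nabla^2W\|^2/q.$$

*Proof.* We use three facts.

(i) The functional $\mathcal H(M)=E\operatorname{tr}(M\log M)-\operatorname{tr}(EM\log EM)$ tensorizes (Chen and Tropp, 2014). That is, if a positive semidefinite $M$ is a function of independent variables and $M$ and $M\log M$ are integrable, then $\mathcal H(M)\le\sum_bE\mathcal H_b(M)$, where $\mathcal H_b$ integrates only the $b$th variable. We have
$$\mathcal H(WW^\top)=\mathsf S(\Sigma_W)+\mathcal H(|W|^2),\qquad0\le\mathcal H(|W|^2)\le2\|\nabla W\|^2,$$
the last bound being the logarithmic Sobolev inequality of Gross (1975).

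(ii) If $\Sigma=\Sigma_0+\Sigma_1+\Sigma_2$ with positive semidefinite terms, then $\mathsf S(\Sigma)\le\sum_j\mathsf S(\Sigma_j)+(\log3)\operatorname{tr}\Sigma$ (Nielsen and Chuang, 2000, Theorem 11.10).

(iii) The first inequality of Lemma A.1 is an equality at $p=2$, where $\frac d{dp}|T|_p^2=-\Psi(T)/2$. Differentiating it from the left at $p=2$ gives
$$\Psi(ET)+E\Psi(T-ET)\le E\Psi(T)+2E|T-ET|^2.$$

Fix $n$ and $d$. Let $\Theta$ be the least nonnegative constant such that
$$\mathsf S(\Sigma_V)\le E\Psi(\nabla V)+\Theta\|V\|\|\nabla^2V\|$$
for all smooth $V:\mathbb R^n\to\mathbb R^d$ without Hermite components of degree $0$ and $1$. By (2), such $V$ satisfy
$$\|V\|\le\|\nabla V\|\le\|\nabla^2V\|,\qquad\|\nabla V\|^2\le2\|V\|\|\nabla^2V\|.\tag{12}$$
In particular $\Theta\le\log d$, so $\Theta$ is finite.

Write the argument of $W$ as a normalized sum of $q$ independent standard Gaussians. Freezing all but one gives $V(z)=W(y+z/\sqrt q)$, where $y\sim N(0,(1-1/q)\mathrm{Id})$. Split $V$ into its constant part $V_0$, linear part $V_1$ and remainder $V_{\ge2}$. Their second moment matrices add up to $\Sigma_V$. Moreover,
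$$\mathsf S(\Sigma_{V_0})=0,\qquad\mathsf S(\Sigma_{V_1})=\Psi(E\nabla V),\qquad\nabla V_{\ge2}=\nabla V-E\nabla V.$$
Facts (ii) and (iii), the definition of $\Theta$ and (12) give
$$\mathsf S(\Sigma_V)\le2\|V\|^2+E\Psi(\nabla V)+(\Theta+2)\|\nabla^2V\|^2.$$
Averaging over $y$ and using (i),
$$\mathsf S(\Sigma_W)\le E\Psi(\nabla W)+2\|\nabla W\|^2+2q\|W\|^2+(\Theta+2)\|\nabla^2W\|^2/q.\tag{13}$$

If $W\ne0$ has no components of degree $0$ and $1$, take $q=\lceil\sqrt{\Theta+2}\,\|\nabla^2W\|/\|W\|\rceil$. Then (12) and (13) imply $\Theta\le4+5\sqrt{\Theta+2}$. So $\Theta$ is bounded by an absolute constant, and (13) proves the lemma. $\square$

### B.2. Bounding the local entropy

The next lemma uses the fourth moment case of the noncommutative Khintchine inequality.

**Lemma B.2.** *Let $M$ be a symmetric matrix depending on $\xi\sim\gamma$. Put $\mu^2=E|M|_{4/3}^2$ and $M_a=E[\xi_aM]$. For every integer $J\ge1$, there is an orthogonal projection $\Pi$ of rank at most $J$ such that*
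$$\beta:=\sum_a|\Pi^\perp M_a\Pi^\perp|^2\le\mu^2(3/J)^{1/3}.$$

*Proof.* By Bessel's inequality, $S=\sum_aM_a^2$ has trace at most $\mu^2$. Let $\Pi$ project on its $J$ leading eigenvectors, or on the whole space if $J$ exceeds the dimension. Put $N_a=\Pi^\perp M_a\Pi^\perp$ and $N=\sum_a\xi_aN_a$. Then $\sum_aN_a^2\preceq\Pi^\perp S\Pi^\perp\preceq(\mu^2/J)\mathrm{Id}$.

Wick's formula and $\operatorname{tr}(N_aN_bN_aN_b)\le\operatorname{tr}(N_a^2N_b^2)$ give
$$E\operatorname{tr}N^4\le3\operatorname{tr}\Big[\Big(\sum_aN_a^2\Big)^2\Big]\le3\beta\mu^2/J.$$
By Hölder's inequality, $\beta=E\langle N,M\rangle\le(3\beta\mu^2/J)^{1/4}\mu$. Rearranging proves the claim. $\square$

**Lemma B.3.** *Let $g(x,\xi)$ be smooth, $W=E_\xi[\xi g]$ and $\kappa\ge1$. Suppose that*
$$\|\nabla^jW\|^2\le\kappa^j\quad(j=0,1,2,3),\qquad E|\nabla W|_{4/3}^2\le\kappa^2,\qquad E|\nabla_x^2g|_{4/3}^2\le\kappa^2.$$
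*Then $E\Psi(\nabla W)\le C\kappa$.*

*Proof.* For a matrix $M$ with singular values $s_1\ge s_2\ge\cdots$, let $\tau_m(M)=\sum_{i>m}s_i^2$. This is its squared distance from the matrices of rank at most $m$. Since $s_{m+1}\le m^{-1/p}|M|_p$,
$$\tau_m(M)\le m^{1-2/p}|M|_p^2\qquad(1\le p\le2).\tag{14}$$
Write $T=\nabla W$. Steps 1–3 prove that, for every integer $m\ge1$,
$$E\tau_m(T)\le2+C\kappa m^{-1/36}.\tag{15}$$

**Step 1: Clip the singular values.** Let $M^\circ$ minimize $|M-M^\circ|^2+|M^\circ|_1^2/m$, and put $\chi(M)=M-M^\circ$. As the residual of a proximal map, $\chi$ is firmly nonexpansive (Moreau, 1965):
$$|\chi(M)-\chi(M')|^2\le\langle\chi(M)-\chi(M'),M-M'\rangle.\tag{16}$$
In particular, $\chi$ is $1$-Lipschitz, and $\chi(0)=0$. The optimality condition gives $|\chi(M)|_\infty=|M^\circ|_1/m$ and $\langle\chi(M),M^\circ\rangle=|M^\circ|_1^2/m$. Thus
$$\langle\chi(M),M\rangle=|\chi(M)|^2+|M^\circ|_1^2/m\le|M|^2.$$
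Applying (14) to $M^\circ$ with $p=1$, we conclude that
$$|\chi(M)|_\infty\le|M|/\sqrt m,\qquad\tau_m(M)\le2\langle\chi(M),M\rangle.\tag{17}$$
It suffices to bound $\lambda=E\langle\chi(T),T\rangle$. Note that $\|\chi(T)\|^2\le\lambda\le\kappa$.

**Step 2: Integrate by parts.** Set $J=\lceil m^{1/3}\rceil$, $\vartheta=m^{-1/9}/2$ and $t=\vartheta/\kappa$. Let $Y=P_t(\chi\circ T)$, with rows $Y_j\in\mathbb R^d$. Since $\|T-P_tT\|^2\le t\kappa^2$, self-adjointness of $P_t$ gives
$$\lambda\le E\langle Y,T\rangle+\sqrt\vartheta\,\kappa.$$
Let $\delta Y=\sum_j(x_jY_j-\partial_jY_j)$ and $A_{ij}=\partial_iY_j$. Gaussian integration by parts yields
$$E\langle Y,T\rangle=E\langle\delta Y,W\rangle\le\|\delta Y\|,\qquad\|\delta Y\|^2=\|Y\|^2+\nu,\qquad\nu:=E\sum_{i,j}\langle A_{ij},A_{ji}\rangle.$$
Therefore
$$\lambda\le\sqrt\lambda+\sqrt{|\nu|}+\sqrt\vartheta\,\kappa.\tag{18}$$

**Step 3: Bound $\nu$.** For each $x$, apply Lemma B.2 to $M=\nabla_x^2g(x,\xi)$, for which $M_a=\nabla^2W_a(x)$. Choose the resulting projection $\Pi=\Pi(x)$ measurably. Let $\Pi_1$ and $\Pi_2$ denote its action on the first and second index of $A$.

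Split the first factor in $\nu$ as $\Pi_1A+\Pi_1^\perp A$. In the first term, move $\Pi$ to the other factor, where it acts on the second index. As $\|A\|\le\|\nabla T\|\le\kappa$,
$$|\nu|\le\kappa\big(\|\Pi_2A\|+\|\Pi_1^\perp A\|\big).\tag{19}$$

Let $s^2=1-e^{-2t}\ge t$ and $y=e^{-t}x+sz$, with $z\sim\gamma$ independent of $x$. Then
$$A_{ij}(x)=e^{-t}s^{-1}E_z[z_i\,\chi(T(y))_j].$$
Bessel's inequality and (17) give
$$\|\Pi_2A\|^2\le s^{-2}J\,E|\chi(T)|_\infty^2\le\frac{\kappa^2J}{\vartheta m}\le C\kappa^2m^{-1/9}.$$

For the other term in (19), obtain $y'$ from $y$ by resampling $\Pi^\perp z$. Both $y$ and $y'$ have law $\gamma$. Given $x$, the point $y'$ is independent of $\Pi^\perp z$. Bessel's inequality therefore gives
$$\|\Pi_1^\perp A\|^2\le s^{-2}E|\chi(T(y))-\chi(T(y'))|^2.$$
Insert the matrix $\bar T=\Pi T(y)+\Pi^\perp T(y')$. The difference $\bar T-T(y')$ has rank at most $J$, so its Schatten $1$-norm is at most $\sqrt J(|T(y)|+|T(y')|)$. By (16) and (17),
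$$E|\chi(\bar T)-\chi(T(y'))|^2\le2\sqrt{J/m}\;E\big(|T(y)|+|T(y')|\big)^2\le8\kappa\sqrt{J/m}.$$
Next, $T(y)-\bar T=\Pi^\perp(T(y)-T(y'))$. The Lipschitz property of $\chi$ and the Poincaré inequality in $\Pi^\perp z$ give
$$E|\chi(T(y))-\chi(\bar T)|^2\le2s^2E\sum_a|\Pi^\perp\nabla^2W_a(y)\Pi^\perp|^2\le4s^2\big(\kappa^2(3/J)^{1/3}+2t\kappa^3\big).$$
The last step uses Lemma B.2 at $x$ and the bound $E|\nabla^2W(y)-\nabla^2W(x)|^2\le2t\|\nabla^3W\|^2$. Combining these estimates,
$$\|\Pi_1^\perp A\|^2\le C\kappa^2\big(\vartheta^{-1}\sqrt{J/m}+J^{-1/3}+\vartheta\big)\le C\kappa^2m^{-1/9}.$$
By (19), $|\nu|\le C\kappa^2m^{-1/18}$. Now (18) and $\sqrt\lambda\le(1+\lambda)/2$ give $\lambda\le1+C\kappa m^{-1/36}$. With (17), this proves (15).

**Step 4: Sum over ranks.** Since $\sum_i1/(2i^2)<1$, Gibbs' inequality gives
$$\Psi(T)\le\sum_is_i^2\log(2i^2)\le|T|^2+2\sum_{m\in\{1,2,4,\ldots\}}\tau_m(T).$$
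Use (15) for $m\le\kappa^2$. For larger $m$, use $E\tau_m(T)\le\kappa^2m^{-1/2}$, which follows from (14). The total is at most $C\kappa$. $\square$

### B.3. Proof of Proposition 4.1

By homogeneity, we may assume $\|W\|=1$. We may also assume $|\Sigma_W|_\infty\le1/N$, since the claim is otherwise immediate. Put $\kappa=\max\{1,2[g]\}$.

The matrices $\nabla_x^2g$ and $\nabla_x\nabla_\xi g$ are blocks of $\nabla^2g$, and $\nabla W=E_\xi\nabla_x\nabla_\xi g$. Hence $E|\nabla_x^2g|_{4/3}^2$ and $E|\nabla W|_{4/3}^2$ are at most $[g]^2$. Bessel's inequality gives $\|\nabla^2W\|\le[g]$. By (2),
$$\|\nabla W\|^2\le\|\mathcal LW\|=\big(\|\nabla^2W\|^2+\|\nabla W\|^2\big)^{1/2}\le\kappa.$$

Apply $P_{1/\kappa}$ to $g$ in the variable $x$. This replaces $W$ by $\bar W=P_{1/\kappa}W$ and increases none of the norms above. Also $\|\nabla^3\bar W\|^2\le\kappa\|\nabla^2W\|^2\le\kappa^3$ by (2). Lemma B.3 applies, and Lemma B.1 with $q=\lceil\kappa\rceil$ yields $\mathsf S(\Sigma_{\bar W})\le C\kappa$.

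On the other hand, $\Sigma_{\bar W}\preceq\Sigma_W$, and Jensen's inequality in (2) gives $\operatorname{tr}\Sigma_{\bar W}\ge\exp(-2\|\nabla W\|^2/\kappa)\ge e^{-2}$. For $N\ge e^2$, it follows that
$$\mathsf S(\Sigma_{\bar W})\ge\operatorname{tr}\Sigma_{\bar W}\,\log\frac{\operatorname{tr}\Sigma_{\bar W}}{|\Sigma_{\bar W}|_\infty}\ge e^{-2}(\log N-2).$$
Thus $\log N\le C\kappa$. When $N_0$ is a sufficiently large absolute constant, this forces $\kappa=2[g]$. Hence $\|W\|^2=1\le C[g]^2/\log^2N$. $\square$
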